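# The Progress Rate Exponent of Noisy Genetic Programming with Interactions of Bounded Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Racing-based genetic programming tests each mutation separately and starts again after each acceptance, because good mutations need not cumulate. We determine how much of this work is necessary when evaluations are bounded, any combination of $n$ mutations can be evaluated, and the expected fitness has a fixed, known degree $d$. Adding $K=O(1/\epsilon)$ mutations, each certified to improve on its parent and with no halt while a gain above $\epsilon$ remains, takes $O(K^{1-2^{1-d}}\epsilon^{-2}\log n)$ evaluations at constant risk. The cost per certified mutation therefore decreases with the length of the run. For $d\ge2$, $n\ge 2K$, large $K$ and small $\epsilon K\sqrt{\log K}$, we prove a lower bound for all algorithms which matches up to logarithmic factors.

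## 1 Introduction

**Non-regression testing** asks that a change be adopted only if it improves the current program. Hoock and Teytaud [14] enforce this in noisy genetic programming (GP) by racing $\lambda$ mutations, and choose $\lambda$ by studying the time to the next acceptance. Sharper bounds on that time are known for candidates evaluated separately [15]. Such methods need order $n/\epsilon^2$ evaluations to find one gain of size $\epsilon$ among $n$ candidates. Repeating this for $K$ acceptances costs $nK/\epsilon^2$, up to logarithms, as in noisy greedy maximization [20].

**Non-cumulation** is the reason given in [14] for accepting one mutation at a time: two good mutations may be harmful together. It seems to exclude both testing several mutations in one evaluation and keeping old measurements once the parent has changed. We measure non-cumulation by the degree $d$ of the fitness, that is, the largest number of mutations in one interaction.

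**Bounded degree** does not by itself make optimization cheap. Competing with the best combination in adversarial bandits has regret $\sqrt{n^dT}$ [3]. Bounded functions of low degree can be learnt from $O(\log n)$ examples [10], but in mean square, which certifies nothing at a given program.

**The progress rate** is here $K/T$, where $T$ is the number of evaluations spent on $K$ certified acceptances. For fixed $d$, in the range of parameters given in the abstract, we show that its optimal worst-case value is

$$\epsilon^2K^{2^{1-d}}$$

up to logarithmic factors. Thus $K$ certified improvements cost about $K^{1/2}/\epsilon^2$ evaluations under pairwise interactions, and $K^{3/4}/\epsilon^2$ under triple interactions. Both are below the $K/\epsilon^2$ evaluations needed just to compare each version directly with its parent. For $d\ge3$, the lower bound holds even if non-regression is dropped and we only ask for more than half of the fitness gained by noise-free hill climbing.

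**Earlier ideas** are used at several points. Perturbing all variables at once goes back at least to simultaneous perturbation [19], and helps under noise in evolutionary computation [12]. Polynomial extrapolation in a sampling probability appears in [5]. Lazy updates of derivatives are known in smooth optimization with exact oracles [7, 8, 21]. With noise, reused data may be overfitted [9], and excluding this is the main point of our upper bound. The lower bound uses circuit simulation by local search [18], query magnitudes [1] and the inner product extractor [4].

## 2 Framework and notations

There are $n$ mutations. A program is the set $P\subseteq\{1,\dots,n\}$ of mutations applied to an initial program $\emptyset$, and $P+i=P\cup\{i\}$. An evaluation of $P$ returns an independent random number in $[-1,1]$ with mean $F(P)$. Any program may be evaluated without being adopted.

We assume that $F$ is a polynomial of degree at most $d$ in the indicators of the mutations, and that $d$ is known. This holds, for example, if each execution of a program inspects at most $d$ mutation sites. No sparsity or submodularity is assumed.

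The *gain* of $i$ is $\partial_iF(P)=F(P+i)-F(P\setminus\{i\})$. We write $\partial_S$ for the composition of the $\partial_i$, $i\in S$.

Given $K\le n$, a threshold $\epsilon\le1$ and a risk $\delta\le1/3$, an algorithm outputs distinct mutations $m_1,\dots,m_t$ with $t\le K$. Let $P_u=\{m_1,\dots,m_u\}$. As in [14], mutations are only added, and two properties must hold together with probability at least $1-\delta$:

- *Property A (non-regression).* $F(P_u)>F(P_{u-1})$ for every $1\le u\le t$.
- *Property B (no early halt).* Either $t=K$, or $\partial_iF(P_t)\le\epsilon$ for every $i\notin P_t$.

We write $T$ for the largest number of evaluations that the algorithm may use.

**Classical facts.** Besides Hoeffding's inequality, we use the following.

- *Fact 1 (Bernstein).* If $|X|\le b$ and $\mathbb EX^2\le v$, the average of $N$ independent copies of $X$ deviates from $\mathbb EX$ by more than $a$ with probability at most $2\exp(-Na^2/(2v+2ab))$.
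- *Fact 2 (hypercontractivity [16]).* For polynomials of degree at most $d$ in independent bits of mean $p\in[1/4,3/4]$, the $L^1$, $L^2$ and $L^4$ norms are equivalent, with constants depending only on $d$.
- *Fact 3 (Markov [2], Riesz [17]).* A polynomial of degree at most $d$ bounded by 1 on $[0,1]$ has derivative at most $2d^2$ in absolute value there. A trigonometric polynomial $U$ of degree at most $d$ satisfies
$$U'(0)=\frac1{4d}\sum_{j=1}^{2d}\frac{(-1)^{j-1}U(\theta_j)}{\sin^2(\theta_j/2)},\qquad \theta_j=\frac{(2j-1)\pi}{2d}.$$
- *Fact 4 (chain rule and Pinsker's inequality).* Suppose evaluations are $\pm1$-valued and $|F|,|F'|\le1/2$. The laws of a run under $F$ and under $F'$ differ in total variation by at most $\big(\mathbb E_F\sum_X(F-F')(X)^2\big)^{1/2}$, where the sum is over the successive evaluated programs $X$.

**Pooled evaluations.** Given a program $A$ and a rate $p$, draw independent bits $Z_j$ of mean $p$ for $j\notin A$, and identify $Z$ with a set. Put $\psi_j=(Z_j-p)/(p(1-p))$ and $\psi_S=\prod_{j\in S}\psi_j$. For $S$ disjoint from $A$,

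$$\mathbb E[F(A\cup Z)\psi_S]=\mathbb E[\partial_SF(A\cup Z)]. \tag{1}$$

The right side is a polynomial in $p$ of degree at most $d-|S|$, and its value at $p=0$ is $\partial_SF(A)$.

## 3 Progress rate of pooled GP

We show (i) that one generation can test all mutations together (section 3.1); (ii) that measurements can safely be reused over many generations (section 3.2); (iii) that no algorithm has a better exponent (section 3.3).

### 3.1 One generation: $K=1$

Let $p_j=\sin^2(\theta_j/2)$ and $\pi_j=1/(2d^2p_j)$ for $1\le j\le d$. For odd $U$, the terms $j$ and $2d+1-j$ in Fact 3 are equal, so

$$U'(0)=d\sum_{j=1}^d\pi_j(-1)^{j-1}U(\theta_j). \tag{2}$$

Taking $U(\theta)=\sin d\theta$ shows that $\sum_j\pi_j=1$.

```
Scan(A, ε, δ)
repeat N times
    Draw j with law π, then draw Z with rate p_j.
    Let y be an evaluation of A ∪ Z.
    For all i ∉ A: V_i = 2d (-1)^(j-1) y (Z_i - p_j) / sqrt(p_j (1 - p_j)).
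Return, for each i ∉ A, the average of the V_i.
```

**Algorithm 1:** Estimating all gains at $A$ from the same evaluations.

**Theorem 1: cost of one generation.** *There are absolute constants $C,c>0$ such that:*

- *With $N=\lceil Cd^2\epsilon^{-2}\log(2n/\delta)\rceil$, Alg. 1 estimates all gains at $A$ within $\epsilon/4$, with probability at least $1-\delta$.*
- *For $K=1$, $n\ge3$ and $\epsilon\le1/4$, every algorithm needs $T\ge c\min(d^2,n)/\epsilon^2$. If it evaluates only the parent and single mutants, it needs $T\ge cn/\epsilon^2$.*

**Proof:** Let $h(p)$ be the polynomial (1) for $S=\{i\}$. Then $U(\theta)=\sin\theta\cdot h(\sin^2(\theta/2))$ is odd of degree at most $d$, and $\mathbb E[V_i\mid j]=d(-1)^{j-1}U(\theta_j)$. By (2), $\mathbb EV_i=h(0)=\partial_iF(A)$. Also $\mathbb EV_i^2\le4d^2$ and $|V_i|\le4d/\sin\theta_j\le4d^2$. Fact 1 and a union bound give the first claim.

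For the second, define a polynomial $\gamma$ of degree $d-1$ by

$$\gamma(\sin^2\theta)=\frac{\sin((2d-1)\theta)}{(2d-1)\sin\theta}.$$

We have $\gamma(0)=1$, and on $[0,1]$ both $|\gamma(u)|\le1$ and $u\gamma(u)^2\le d^{-2}$. Let $F_i(P)=2\epsilon\mathbf 1_{i\in P}\,\gamma((|P|-1)/n)$, with $\pm1$-valued evaluations. The only valid output for $F_i$ is $i$.

For every $P$, the average of $F_i(P)^2$ over $i$ is at most $4\epsilon^2(d^{-2}+1/n)$. Comparing each $F_i$ with the zero function by Fact 4, the average success probability is at most $1/n+2\epsilon\sqrt{T(d^{-2}+1/n)}$. It must reach $2/3$, which gives the bound. If only programs with $|P|\le1$ are evaluated, the term $d^{-2}$ disappears. $\square$

**Remark:** For small rates, $\pi$ discretizes a density proportional to $p^{-3/2}$, cut off at order $d^{-2}$. The same exponent was recommended for other reasons for heavy-tailed mutation in [6].

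### 3.2 Many generations: reusing measurements

From now on $d$ is fixed, and constants, including those in $O(\cdot)$, may depend on $d$. For an integer $s\ge1$, define

$$r_k=s^{2^{k-1}},\qquad R_0=1,\qquad R_k=r_1\cdots r_k,\qquad\text{so that}\quad r_k=sR_{k-1}. \tag{3}$$

In this section $s=\lfloor K^{2^{1-d}}\rfloor$, so $r_d\le K$. Derivatives of order $k$ will be measured once every $r_k$ acceptances. Let $t_k=r_k\lfloor t/r_k\rfloor$ be the last such time up to $t$.

**Expanding a gain.** Let $\mathcal S_1(t)=\{\emptyset\}$. For $k\ge2$, let $\mathcal S_k(t)$ consist of the sets $\{m_{u_1},\dots,m_{u_{k-1}}\}$ with $t\ge u_1>\dots>u_{k-1}$ and $u_j>t_j$ for all $j$. There are at most $R_{k-1}$ of them, and they are disjoint from $P_{t_k}$. For $i\notin P_t$,

$$\partial_iF(P_t)=\sum_{k=1}^d\ \sum_{S\in\mathcal S_k(t)}\partial_{S+i}F(P_{t_k}). \tag{4}$$

Indeed, for $v\ge t_k$ and $S$ disjoint from $P_v$, telescoping gives

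$$\partial_SF(P_v)=\partial_SF(P_{t_k})+\sum_{t_k<u\le v}\partial_{S+m_u}F(P_{u-1}).$$

Apply this with $k=1$, then with $k=2$ to each term of the sum, and so on. Derivatives of order $d+1$ vanish, and (4) follows.

**Estimating the expansion.** Fix $d$ distinct rates in $[1/4,3/4]$. A *sample anchored at $A$* is a triple $(p,Z,Y)$ obtained as follows. Choose $p$ uniformly among these rates, draw $Z$ with rate $p$, and evaluate $A\cup Z$. If the answer is $y$, draw $Y=\pm1$ with mean $y/2$ and discard $y$.

Lagrange interpolation gives bounded weights $\omega(p)$ with $\mathbb E[\omega(p)h(p)]=2h(0)$ for all polynomials $h$ of degree below $d$. By (1), for nonempty $S$ disjoint from $A$,

$$\mathbb E[\omega(p)Y\psi_S]=\partial_SF(A). \tag{5}$$

Given, for each $k$, a batch of samples anchored at $P_{t_k}$, we estimate (4) by

$$\hat\partial_i(t)=\sum_{k=1}^d\ \operatorname*{average}_{\text{batch }k}\big(\omega(p)Y\psi_iW_{k,t}\big),\qquad W_{k,t}=\sum_{S\in\mathcal S_k(t)}\psi_S. \tag{6}$$

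The families $\mathcal S_k(t)$ are selected using the same batches, so (6) need not be unbiased. It will turn out to be reliable for mutations of small *influence* $I_i(A)=\mathbb E[\partial_iF(A\cup Z)^2]$, where the expectation is over $p$ and $Z$. The other mutations are few and can be listed.

**Lemma 1: few influential mutations.** *Given $A$, $r\ge1$ and $\delta'\le1/3$, one can compute from $O(r^2\log(2n/\delta'))$ evaluations a set $H$ such that, with probability at least $1-\delta'$, $|H|\le C\sqrt r$ and $I_i(A)\le C/r$ for all $i\notin A\cup H$.*

**Proof:** We first use Markov's inequality, as in [11]. Fix a program $P$. Flip, independently with probability $u$, each coordinate whose flip alone increases $F$. The expected fitness is a polynomial in $u$ of degree at most $d$, bounded by 1 on $[0,1]$. Its derivative at 0 is the sum of these increases. Treating decreases likewise, Fact 3 gives $\sum_i|\partial_iF(P)|\le4d^2$. By Fact 2, applied at each rate,

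$$\sum_{i\notin A}\sqrt{I_i(A)}\le C. \tag{7}$$

Now draw $p$, $Z$ and independent fair bits $b_j$. Obtain $Z'$ from $Z$ by redrawing the coordinates with $b_j=0$. Let $y,y'$ be evaluations of $A\cup Z$ and $A\cup Z'$. If $c_S(p)$ are the coefficients of $F(A\cup Z)$ in the orthonormal product basis at rate $p$, then

$$J_i:=\mathbb E[yy'(2b_i-1)]=\mathbb E\sum_{S\ni i}2^{-|S|}c_S(p)^2,\qquad I_i(A)=\mathbb E\sum_{S\ni i}\frac{c_S(p)^2}{p(1-p)}.$$

So $J_i\le I_i(A)\le CJ_i$. By Hoeffding's inequality, the stated number of evaluations gives every $J_i$ within $1/r$. Let $H$ be the set of $i$ with estimate at least $2/r$. Outside $H$ we have $J_i\le3/r$. Inside $H$ we have $I_i(A)\ge1/r$, so (7) bounds $|H|$. $\square$

Let $\Lambda=\log(2n/\delta)$ and $N_k=\lceil C_0R_{k-1}\Lambda/\epsilon^2\rceil$, where $C_0$ is a large constant.

```
PooledGP(K, ε, δ)
for t = 0, ..., K-1 do
    for all k ≤ d such that r_k divides t do
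        Replace batch k by N_k new samples anchored at P_t.
        If k ≥ 2, replace H_k by the set of Lemma 1 for A = P_t, r = r_k.
    Let H = H_2 ∪ ... ∪ H_d.
    if some i ∉ P_t ∪ H has estimate (6) at least ε/2 then
        Accept the smallest such i.
    else
        Run Scan at P_t.
        if some i in H \ P_t has Scan estimate at least ε/2 then
            Accept the smallest such i.
        else halt.
```

**Algorithm 2:** Pooled GP. Each call to Scan or Lemma 1 uses new evaluations and risk $\delta/(2dK)$.

**Theorem 2: sublinear cost of certified progress.** *Let $K\le\min(n,9/\epsilon)$. With probability at least $1-\delta$, Alg. 2 satisfies Properties A and B, every accepted mutation has gain at least $\epsilon/4$, and the number of evaluations is*

$$O\big(K^{1-2^{1-d}}\epsilon^{-2}\log(2n/\delta)\big). \tag{8}$$

**Proof:** There are at most $dK$ calls to Scan and Lemma 1, so all succeed with probability at least $1-\delta/2$. We show that, outside a further event of probability $\delta/2$, all estimates (6) used by the algorithm are within $\epsilon/4$ of the truth. Then every accepted gain is at least $\epsilon/4$, and at a halt all remaining gains are at most $3\epsilon/4$.

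*Step 1: leaving one mutation out.* Imagine that all batches and subroutine results are drawn in advance, independently for each possible sequence of accepted mutations. Fix $i$, and consider the run on these data in which $i$ is never eligible for acceptance. It agrees with the real run until the latter accepts $i$. So every value $\hat\partial_i(t)$ used in the real run also occurs in this modified run.

The modified run never reads the bits $Z_i$ of the batches, since $i$ belongs to no set of any $\mathcal S_k(t)$. It does read $Y$, which depends on $Z_i$. Let $\bar F$ be the average of $F(A\cup Z)$ over $Z_i$ alone. Bayes' formula gives

$$\mathbb E\big[Y\psi_i\mid p,Y,(Z_j)_{j\ne i}\big]=\frac{\partial_iF(A\cup Z)}{2+Y\bar F}. \tag{9}$$

The denominator is at least 1.

Fix $t$ and $k$, and write $R=R_{k-1}$. We bound the error of the $k$-th term of (6) in the modified run. For $k\ge2$ we need only consider anchors $A=P_{t_k}$ with $I_i(A)\le C/r_k$, since otherwise $i\in H_k$ and the estimate is not used.

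*Step 2: the conditional mean.* Condition on the modified run reaching time $t_k$ with a given sequence of acceptances. Batch $k$ is then still fresh. There are at most $n^{r_k}$ possibilities for $\mathcal S_k(t)$, and only one if $k=1$. Fix one, let $W$ be the corresponding sum in (6), and put

$$\xi=\omega(p)\,W\,\frac{\partial_iF(A\cup Z)}{2+Y\bar F}.$$

By (5) and (9), $\mathbb E\xi$ is the $k$-th term of (4). The $\psi_S$ are bounded, and orthogonal given $p$. Hence $|W|\le CR$ and $\mathbb E[W^2\mid p]\le CR$. Fact 2 and the Cauchy–Schwarz inequality give

$$\mathbb EW^4\le CR^2,\qquad \mathbb E\xi^2\le CR\,I_i(A),\qquad|\xi|\le CR.$$

Let $k\ge2$. Since $\epsilon r_k\le9$, Fact 1 shows that

$$|\operatorname{average}(\xi)-\mathbb E\xi|\le\frac\epsilon{8d}\qquad\text{and}\qquad\operatorname{average}(W^2)\le CR, \tag{10}$$

except with probability

$$2e^{-cN_k\epsilon^2r_k/R}+2e^{-cN_k/R}\le4e^{-c'C_0r_k\Lambda}.$$

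For large $C_0$, this absorbs the union over the $n^{r_k}$ families. For $k=1$, $W=1$ and $\xi$ is bounded. In both cases, (10) holds for the family actually selected, except with probability $4e^{-cC_0\Lambda}$.

*Step 3: the fluctuation.* Condition now on all the data except the bits $Z_i$ of the batches. This determines the modified run, and whether (10) holds. The remaining bits are conditionally independent. By (9), the variables $\omega(p)Y\psi_iW-\xi$ are centered, and each is at most $C|W|$ in absolute value. On the event (10), Hoeffding's inequality bounds their average by $\epsilon/(8d)$, except with probability $2e^{-cN_k\epsilon^2/R}\le2e^{-cC_0\Lambda}$.

So the $k$-th term has error at most $\epsilon/(4d)$. A union bound over the at most $dn^2$ triples $(i,t,k)$ proves the accuracy claim for $C_0$ large.

*Step 4: the cost.* Level $k$ is renewed at most $2K/r_k$ times. Each renewal costs $N_k+O(r_k^2\Lambda)=O(R_{k-1}\Lambda/\epsilon^2)$. By (3), each level costs $O(K\Lambda/(s\epsilon^2))$ in total.

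Every Scan, except possibly the last, accepts a mutation of $H$. As $\sqrt{r_k}\ge s$ for $k\ge2$, the number of mutations that ever belong to $H$ is at most

$$\sum_{k=2}^d\frac{2K}{r_k}\,C\sqrt{r_k}=O(K/s).$$

Each Scan costs $O(\Lambda/\epsilon^2)$. Finally $K/s\le2K^{1-2^{1-d}}$, which gives (8). $\square$

**Remark:** Stopping the run if it exceeds (8) turns this into a bound on $T$. As $|F|\le1$, at most $8/\epsilon$ mutations are accepted. So, with $K=\min(n,\lfloor9/\epsilon\rfloor)$, Alg. 2 reaches without regression a program that no added mutation improves by more than $\epsilon$. This takes $O(\epsilon^{-3+2^{1-d}}\log(2n/\delta))$ evaluations.

### 3.3 No algorithm has a better exponent

**Theorem 3: lower bound.** *For each $d\ge2$ there are $c,K_0>0$ with the following property. Let $K\ge K_0$, $n\ge2K$ and $\epsilon K\sqrt{\log K}\le c$. Consider any adaptive randomized algorithm with*

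$$T\le c\,(K/\log K)^{1-2^{1-d}}\epsilon^{-2}.$$

- *(i) For some fitness of degree at most $d$, its output satisfies Properties A and B with probability less than $1/3$.*
- *(ii) Let $d\ge3$, and allow any program as output. There is a fitness of degree at most $d$ with $F(\emptyset)=0$, for which every sequence satisfying A and B ends at fitness at least $48\epsilon K$, while the output has fitness above $24\epsilon K$ with probability less than $1/3$.*

We build a fitness on which hill climbing executes a chain of table lookups. Each address is a hash of rows read earlier, and each lookup will take order $\epsilon^{-2}$ evaluations. We first show that a weakly measured row hides its hash. For $\alpha,\beta\in\{\pm1\}^w$, let $\mathrm{IP}(\alpha,\beta)$ be the parity of the number of positions where both equal $+1$.

**Lemma 2: weak measurements hide the inner product.** *Let $\alpha,\beta$ be independent and uniform in $\{\pm1\}^w$. For a bounded number of steps, an observer adaptively chooses $c_t\in\mathbb R$ and $u_t,v_t\in\mathbb R^w$, and receives $Y_t=\pm1$ with mean $c_t+u_t\cdot\alpha+v_t\cdot\beta$. Assume that always*

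$$|c_t|,\ \|u_t\|_1,\ \|v_t\|_1\le\tfrac16,\qquad\sum_t\big(\|u_t\|_2^2+\|v_t\|_2^2\big)\le10^{-4}w.$$

*Then $\mathbb E\,\big|\mathbb E[(-1)^{\mathrm{IP}(\alpha,\beta)}\mid\text{observations}]\big|\le2^{-w/3}$.*

**Proof:** We may fix the observer's random seed. Generate $Y_t$ by choosing uniformly one of three sources, with means $3c_t$, $3u_t\cdot\alpha$ and $3v_t\cdot\beta$. Reveal the source too, which can only increase the quantity to be bounded. The probability $\mathbb P_{\alpha,\beta}(\tau)$ of a transcript $\tau$ now factors as $f_\tau(\alpha)f'_\tau(\beta)$. The matrix $(-1)^{\mathrm{IP}}$ has orthogonal rows, hence norm $2^{w/2}$. So the quantity is at most

$$\sum_\tau4^{-w}\Big|\sum_{\alpha,\beta}(-1)^{\mathrm{IP}(\alpha,\beta)}f_\tau(\alpha)f'_\tau(\beta)\Big|\le2^{-w/2}\sum_\tau\max_{\alpha,\beta}\mathbb P_{\alpha,\beta}(\tau).$$

The sources are defined for all $\theta=(\alpha,\beta)\in[-1,1]^{2w}$. The negative log-likelihood of step $t$ is convex in $\theta$, with squared gradient norm at most $36(\|u_t\|_2^2+\|v_t\|_2^2)$.

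Run projected online gradient descent on these losses, starting from 0. With step size $\eta$, its regret against $\theta$ is at most $\|\theta\|_2^2/(2\eta)+(\eta/2)\sum_t\|\nabla_t\|_2^2$ [13]. For $\eta=20$ this is at most $w/10$.

Each iterate depends only on earlier steps. Substituting the iterates for $\theta$ therefore defines a probability law $\mathbb Q$ on transcripts. The regret bound says that $\mathbb P_{\alpha,\beta}(\tau)\le e^{w/10}\mathbb Q(\tau)$ for all $\alpha,\beta,\tau$. We conclude with $2^{-w/2}e^{w/10}\le2^{-w/3}$. $\square$

**Proof of Theorem 3:** Let $D=d-1$, $L=\lceil10\log_2K\rceil$ and $w=10L$. Let $c_1$ be a small constant. Let $s$ and $r$ be the largest powers of two with $Ls^{2^D}\le c_1K$ and $r\le c_1K$. With the notation (3), put

$$G=R_D,\qquad\ell=L\log_2G,\qquad\Gamma=4^D,\qquad B=\Big\lfloor\frac{10^{-4}}{16\,\Gamma^D\epsilon^2}\Big\rfloor.$$

For large $K$ we have $2w\ell\le s$. For small $c$ we have $T\le GB$, so we may assume that the algorithm makes exactly $GB$ evaluations.

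*Step 1: the computation.* It consists of *slots* $1,\dots,\nu$. Slot $b$ has a variable $z_b$ and a polynomial $Q_b$ in earlier variables. Its *true value* is $z_b^*=\operatorname{sign}Q_b(z^*)$, and we will always have $|Q_b(z^*)|\ge1$.

A *gate slot* has $Q_b$ equal to $\pm1$, $z_j$ or $1-z_j-z_{j'}$. These give constants, copies and NAND gates. Using copies, any Boolean circuit of fan-in two can be written with linearly many gate slots, each slot being used at most twice as a gate input.

A *register* of size $\rho$ is a family of gate slots indexed by $j\in\{0,1\}^{\log_2\rho}$. It *holds* the string $a$ if $z_j^*=(-1)^{a\cdot j}$ for all $j$. It can be computed from $a$ with $O(\rho)$ gates. For a register, put $\phi_a(z)=\rho^{-1}\sum_j(-1)^{a\cdot j}z_j$.

The computation has stages $g=0,\dots,G-1$ and *keys* $U_0,\dots,U_G\in\{0,1\}^\ell$, with $U_0=0$. A key is cut into fields $(l,k)$ of $\log_2r_k$ bits, for each *lane* $l\le L$ and *level* $k\le D$. Stage $g$ does the following.

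1. For each lane $l$, and each $k$ such that $R_{k-1}$ divides $g$, it writes a new register of size $r_k$ holding field $(l,k)$ of $U_g$. So the current register of level $k$ was written at stage $g_k=R_{k-1}\lfloor g/R_{k-1}\rfloor$.
2. An *address* is a tuple $a=(a_1,\dots,a_D)$ of possible contents of the current registers of a lane; there are $G$ addresses. Let $\phi_{g,l,a}=\prod_k\phi_{a_k}$, taken on the current registers of lane $l$. Their actual contents form the *true address* $a^*_{g,l}$.
3. Each lane has a new table, with one row $\sigma_{g,l,a}\in\{\pm1\}^{2w\ell}$ per address. All table entries are independent and uniform. For each column there is a *read slot* $b$ with $Q_b=\sum_a\phi_{g,l,a}(z)\,\sigma_{g,l,a}(b)$. The true values of these slots form the *true row*, the row at address $a^*_{g,l}$.
4. Rows are cut into $\ell$ blocks $(\alpha,\beta)$ of length $2w$. Gates compute bit $j$ of $U_{g+1}$ as the XOR, over all lanes, of the IP of block $j$ of the true row.

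After the last stage, three registers of size $r$ hold three disjoint substrings $a,a',a''$ of $U_G$. Let $\Theta=\phi_a\phi_{a'}\phi_{a''}$, taken on these registers.

By (3), $\nu=O(LGs+r)=O(c_1K)$, so $\nu\le K$ for small $c_1$. By Parseval's identity,

$$\sum_a\phi_{g,l,a}(z)^2\le1\qquad\text{for all }z\in[-1,1]^\nu. \tag{11}$$

*Step 2: the fitness.* Slot $b$ gets two mutations, with indicators $x_b^+$ and $x_b^-$. All other mutations have no effect. Put $z_b=x_b^+-x_b^-$, $o_b=x_b^++x_b^-$ and $o_0=1$. With $\kappa=11\sqrt{\log K}$ and $\chi\in\{0,1\}$, define

$$\Pi=\sum_b\big(o_b(1-o_{b-1})+2x_b^+x_b^-\big),\qquad F^\chi=2\epsilon\Big(\sum_bz_bQ_b(z)+24\chi K\,\Theta(z)-\kappa\Pi\Big).$$

The degree of $F^0$ is at most $d$, and so is that of $F^1$ when $d\ge3$. Since $o_b(1-o_{b-1})\ge-2x_{b-1}^+x_{b-1}^-$ for $b\ge2$, we have $0\le\Pi\le4K$.

A *prefix* is a program which sets an initial segment of the slots to their true values, with one mutation each, and contains nothing else. Let $\Phi$ be the part of $\sum_bz_bQ_b$ that comes from read slots. Call the tables *regular* if $|\Phi|\le3K$ everywhere and $|\partial\Phi/\partial z_j|\le1+10\sqrt{\log K}$ for every $j$ at every prefix.

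Regularity fails with probability at most $K^{-40}$. Indeed, for fixed $z$, (11) shows that $\Phi(z)$ is a weighted sum of independent signs with variance at most $K$. So the first condition fails with probability at most $3^K\cdot2e^{-9K/2}$.

For the second condition, condition on the true rows. This fixes the prefixes. The other rows stay independent and uniform, because each true address depends only on earlier tables. There are two nonzero cases.

- If $j$ is a read slot, the derivative is $Q_j$. The true row contributes at most 1, and the other rows contribute variance at most 1.
- If $j$ is in a register of level $k$, it affects at most $2w\ell R_{k-1}\le r_k$ read slots. For each of them, the true row contributes at most $1/r_k$, and the other rows contribute variance at most $1/r_k$.

In both cases Hoeffding's inequality bounds the failure probability by $2K^{-50}$. A union bound over slots and prefixes finishes the estimate.

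Assume that the tables are regular. Then $|\sum_bz_bQ_b|\le6K$, and $|F^\chi|\le1/12$ for small $c$. At a prefix, $\Pi=0$ and all partial derivatives of $\sum_bz_bQ_b+24\chi K\Theta$ are smaller than $\kappa$ in absolute value, for large $K$. Let $b$ be the first empty slot, if any.

- Adding a mutation in a later slot, or a second mutation in a filled slot, increases $\Pi$ by at least 1. Its gain is negative.
- Giving slot $b$ its true value has gain at least $2\epsilon|Q_b(z^*)|\ge2\epsilon$, and the opposite value has gain at most $-2\epsilon$. Here we use that later variables are zero, and that $z_b^*\,\partial\Theta/\partial z_b\ge0$ at prefixes.

So exactly one sequence satisfies A and B. It writes all of $z^*$, and therefore determines $U_G$.

*Step 3: energy.* Evaluations are $\pm1$-valued. We clip their means to $[-1/2,1/2]$, which changes nothing for regular tables. In Steps 3 to 5 the algorithm runs on $F^0$ with random tables. Let $z^{(t)}$ be the value of $z$ at its $t$-th evaluation. The *energy* of a row after $\tau B$ evaluations is

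$$e_{g,l}(a,\tau)=\frac1B\sum_{t\le\tau B}\phi_{g,l,a}(z^{(t)})^2.$$

Let $\mathcal F_g$ be generated by the algorithm's seed, its first $gB$ evaluations, and $U_0,\dots,U_{g-1}$. Let $\Delta_g$ be the total variation distance between the law of $U_g$ given $\mathcal F_g$ and the uniform law. Call $U_g$ *hidden* if $\Delta_g\le K^{-10}$.

Call lane $l$ *cold* at stage $g$ if $e_{g,l}(a^*_{g,l},g+1)\le2\Gamma^D$. This event belongs to $\mathcal F_{g+1}$. We claim that

$$\mathbb P(\text{stage $g$ has a cold lane and $U_{g+1}$ is not hidden})\le K^{-10}. \tag{12}$$

Fix $l$ and $j$. Condition on all table entries except block $j$ of the true row of lane $l$ at stage $g$. This fixes $U_0,\dots,U_g$ and the other bits of $U_{g+1}$. The block $(\alpha,\beta)$ is uniform, and bit $j$ is $\mathrm{IP}(\alpha,\beta)$ up to a fixed flip.

Except with probability $K^{-40}$, some value of the block makes the tables regular. The block contributes at most $4\epsilon w\le1/12$ to $F^0$. So no clipping occurs, and evaluations have the form of Lemma 2, with

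$$\|u_t\|_2^2+\|v_t\|_2^2\le8\epsilon^2w\,\phi_{g,l,a^*_{g,l}}(z^{(t)})^2.$$

Stop after $(g+1)B$ evaluations, or just before the energy of this row would exceed $2\Gamma^D$. By the choice of $B$, Lemma 2 applies to the stopped run, and no early stop occurs when lane $l$ is cold.

Thus the absolute conditional bias of bit $j$, multiplied by the indicator that lane $l$ is cold, has expectation at most $2^{-w/3}+K^{-40}$. By Jensen's inequality, this stays true if we condition only on $\mathcal F_{g+1}$ and the preceding bits of $U_{g+1}$. The distance of a random string to uniform is at most the sum of the expected absolute biases of its successive bits. Therefore

$$\mathbb E\big[\Delta_{g+1}\mathbf 1_{\text{some lane is cold}}\big]\le L\ell\,(2^{-w/3}+K^{-40})\le K^{-20},$$

and Markov's inequality gives (12).

*Step 4: hidden keys leave a cold lane.* Fix $g$ and a lane. For $0\le k\le D$, let $E_k(\tau)$ be the average of $e_{g,l}(a,\tau)$ over the $R_k$ addresses which agree with the true address at all levels above $k$. By (11),

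$$E_k(\tau')\le E_k(\tau)+(\tau'-\tau)/R_k\qquad\text{for }\tau\le\tau'.$$

Put $g_0=g+1$ and $g_{D+1}=0$. Then $0\le g_k-g_{k+1}\le R_k$ for $0\le k\le D$. Say that the lane *jumps* at level $k$ if $E_{k-1}(g_k)>\Gamma E_k(g_k)$. Without jumps,

$$E_D(g_D)\le1\qquad\text{and}\qquad E_{k-1}(g_{k-1})\le\Gamma E_k(g_k)+1\quad(1\le k\le D).$$

Then $E_0(g+1)\le2\Gamma^D$, so the lane is cold. Hence, if no lane is cold, some event $\mathcal J_{g,k}$ occurs, where $\mathcal J_{g,k}$ means that at least $L/D$ lanes jump at level $k$.

There is no jump if $g_k=0$. Otherwise, $\mathcal J_{g,k}$ is determined by $\mathcal F_{g_k}$ and $U_{g_k}$. Suppose that $U_{g_k}$ were exactly uniform given $\mathcal F_{g_k}$, and condition also on its fields of levels above $k$. The fields of level  $k$ would be independent across lanes, and $E_k(g_k)$ would be the conditional mean of $E_{k-1}(g_k)$. Lanes would then jump independently, each with probability at most $1/\Gamma$. Therefore

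$$\mathbb P(\mathcal J_{g,k}\text{ occurs and $U_{g_k}$ is hidden})\le2^L\Gamma^{-L/D}+K^{-10}\le2K^{-10}. \tag{13}$$

*Step 5: proof of (i).* The events in (12) and (13), over all $g$ and $k$, have total probability at most $K^{-8}$. Outside them, induction on $g$ shows that every stage has a cold lane and that $U_1,\dots,U_G$ are hidden. So

$$\mathbb E\Delta_G\le K^{-7}. \tag{14}$$

A function of the algorithm's observations thus equals $U_G$ with probability at most $2^{-\ell}+K^{-7}$. For regular tables, a valid output determines $U_G$. Averaging over the tables proves (i).

*Step 6: proof of (ii).* For regular tables, the valid sequence for $F^1$ ends with $\Theta=1$, $\Pi=0$ and all $z_bQ_b\ge1$. Its fitness is at least $48\epsilon K$. Any program with $\Theta\le1/4$ has fitness at most $2\epsilon(6K+6K)=24\epsilon K$.

In the run on $F^0$, (14) and Parseval's identity give

$$\mathbb E\Theta^2\le r^{-3}+K^{-7}=O(K^{-3})$$

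at every evaluated program, and at the output. By Fact 4 and Jensen's inequality, the total variation distance between the runs on $F^0$ and $F^1$, averaged over the tables, is

$$O\big(\sqrt{GB\,\epsilon^2K^2\cdot K^{-3}}\big)=O\big(\sqrt{G/K}\big).$$

This tends to 0 as $K$ grows. So, on $F^1$ as well, the output has $\Theta>1/4$ with probability tending to 0. Averaging over the tables proves (ii). $\square$

**Remark:** Removing a mutation from a prefix also lowers the fitness. So Theorem 3 still holds if accepted mutations may later be withdrawn, one improving step at a time.

## 4 Conclusion

For bounded fitness functions of fixed, known degree $d$, the questions of [14] have the following answers.

- **How many mutations should be tested together?** All of them can share the same evaluations. One generation then costs $O(d^2\epsilon^{-2}\log n)$ at constant risk, and order $\min(d^2,n)/\epsilon^2$ is necessary.
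- **What does non-cumulation cost?** In the range of Theorem 3, the optimal worst-case progress rate is $\epsilon^2K^{2^{1-d}}$, up to logarithmic factors. Old measurements give a polynomial speed-up for every fixed $d$, and each additional order of interaction halves its exponent.

The results are theoretical, and we report no experiments. The constants of Theorem 2 grow quickly with $d$, and a logarithmic gap remains between the bounds. Theorem 2 also uses the fact that a mutation is accepted at most once. We do not know whether the same cost suffices when mutations can be repeatedly withdrawn and restored.
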